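# Lower bounds for bounded mixed-integer systems of dual network inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butkovič showed that a bounded mixed-integer solution to $x_i-x_j\ge b_{ij}$, $i,j=1,\dots,n$, can be obtained from two continuous problems when the matrix is integer. We determine the cost of dropping this assumption in two models. Suppose that at most $k$ variables must be integer, $1\le k<n$, and that at most $r$ rows are non-integer. A deterministic method that sees the matrix only through convex optimisation over the continuous relaxation needs exactly $\min(k+1,r+2)$ calls in the worst case. Suppose next that the matrix is divided between two parties and has at most $f$ distinct non-zero fractional parts ($r,f\ge1$), and that the data and their common denominator $q$ are polynomially bounded. Then the randomised communication complexity of deciding solvability is $n\min(k,q,r^{f/(f+1)})$, up to polylogarithmic factors. This reaches $n^{3/2}$ with one fractional part and $n^2$ in general, whereas it is nearly linear for purely continuous or purely integer systems.

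**Keywords:** Dual network inequalities; Max-algebra; Oracle complexity; Communication complexity

## 1. Introduction

Let $N=\{1,\dots,n\}$, $B=(b_{ij})\in\mathbb R^{n\times n}$, $l,u\in\mathbb R^n$ and $J\subseteq N$. We study the system of dual network inequalities (SDNI)

$$x_i-x_j\ge b_{ij}\quad(i,j\in N)\tag{1}$$

together with the conditions

$$l\le x\le u,\qquad x_j\in\mathbb Z\quad(j\in J).$$

Following Butkovič [5], we call this problem BMISDNI. His algorithm alternates between rounding and a max-algebraic projection onto the solution set of (1), and he bounds the number of rounds by a pseudopolynomial. His main result [5, Theorem 4.2] is that two projections suffice if $B$ is integer. For such matrices, the mixed-integer problem is therefore no harder than a *pure* one, in which $J=\emptyset$ or $J=N$. We ask how far this conclusion extends.

Good running times are already known. Leiserson and Saxe [11] solve mixed-integer systems (1) with real data in $O(n^3)$ operations. Two all-pairs shortest path computations also suffice, one for $B$ and one for the rounded distances between the nodes of $J$. Hence [1] gives subcubic time when the data and their common denominator are polynomially bounded. Conforti, Di Summa, Eisenbrand and Wolsey [6] turn the problem into a pure one by copying each variable once for every possible fractional part.

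The known lower bounds concern sequences of arc relaxations for pure systems [2,7], or mixed-integer points in general convex sets [3]. We know of none that separates BMISDNI from its pure cases. We prove two such bounds. Both are unconditional, and both measure access to $B$ rather than running time.

Call a row of $B$ *non-integer* if it has a non-integer entry. Let $|J|\le k$, and let there be at most $r$ non-integer rows. Section 3 treats methods that learn about $B$ only by minimising convex functions over convex parts of the continuous relaxation. For $1\le k<n$, the best deterministic method makes exactly

$$\min(k+1,\;r+2)$$

calls in the worst case. Butkovič's algorithm attains this number once it is given a stopping rule, and his two projections are the case $r=0$.

That model does not allow a method to inspect or rewrite the inequalities. In Section 4 we allow arbitrary computation, divide the entries of $B$ between two parties, and count the bits they exchange. Assume that the data and their common denominator $q$ are polynomially bounded. Pure systems then need only $O(n\log^2n)$ bits [4]. If $B$ has at most $f$ distinct non-zero fractional parts and $k,r,f\ge1$, we show that the randomised complexity of BMISDNI is

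$$n\cdot\min\left(k,\;q,\;r^{f/(f+1)}\right)$$

up to polylogarithmic factors. Lower bounds follow for adaptive row-by-row reformulations as pure systems, and for algorithms that sweep through $B$ with limited memory.

## 2. Greatest solutions to SDNI

In max-algebraic notation, (1) reads $B\otimes x\le x$. We denote its set of real solutions by $\mathrm{Sol}(B)$. Give the arc $(i,j)$ the *length* $-b_{ij}$. Then $\mathrm{Sol}(B)\neq\emptyset$ if and only if no cycle has negative length. In that case let $d_{ij}$ be the length of a shortest path from $i$ to $j$, with $d_{ii}=0$. Thus $(-d_{ij})$ is the matrix $B^*$ of [5], and every $x\in\mathrm{Sol}(B)$ satisfies $x_j\le x_i+d_{ij}$.

The following standard fact is Corollary 2.2 of [5], written in terms of distances.

**Theorem 2.1.** *If $\mathrm{Sol}(B)\ne\emptyset$ and $v\in\mathbb R^n$, then the greatest $x\in\mathrm{Sol}(B)$ with $x\le v$ is the vector $P(v)$ given by*

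$$P(v)_j=\min_{i\in N}(v_i+d_{ij}).$$

We call $P(v)$ the *projection* of $v$.

We use the usual two-party model of communication. Computation is free, and the cost of a protocol is the greatest number of bits exchanged. A randomised protocol may use shared random bits and must be correct with probability at least $2/3$ on every input.

The next lemma is essentially due to Blikstad et al. [4]; see also [14] for the method. We include a proof of the form that we need.

**Lemma 2.1.** *Suppose that each party holds a set of dual network inequalities in the same $\nu\ge2$ variables, and that both know a vector $v$. Let all data be integers of absolute value at most $U\ge1$. With $O(\nu\log^2(\nu U))$ bits, both can deterministically find the greatest common solution $x\le v$, which is integer, or learn that there is none.*

**Proof.** Put $\varepsilon=1/(\nu+1)$ and weaken every inequality by $\varepsilon$. If the original system is solvable, then the cube $P(0)+[0,\varepsilon]^\nu$ satisfies the weakened system and lies in the box $[-\nu U,1]^\nu$.

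The parties maintain a polytope, initially this box, and both compute its centroid $c$. If $c$ violates a weakened inequality, its owner announces one such inequality, using $O(\log(\nu U))$ bits, and it is added to the polytope. By Grünbaum's theorem [9], this multiplies the volume by at most $1-1/e$. After $O(\nu\log(\nu U))$ steps, either the volume is below $\varepsilon^\nu$ and there is no solution, or $c$ satisfies the weakened system.

In the second case the reduced lengths $-b_{ij}+\varepsilon+c_i-c_j$ are non-negative. The parties run Dijkstra's algorithm with initial labels $v_j-c_j$. In each of its $\nu$ steps, each party announces its best arc leaving the settled set. This yields the greatest solution $\tilde x\le v$ to the weakened system.

The weakening changes the length of an elementary path or cycle by less than one. Hence the original system has no negative cycle, and $P(v)=\lfloor\tilde x\rfloor$. ■

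The lemma covers continuous systems with rational data by scaling, and integer systems by rounding the data.

Our communication lower bound rests on a theorem of Jayram, Kumar and Sivakumar.

**Theorem 2.2** ([10]; see also [12] for general read-once formulae). *Let one party hold $\alpha\in\{0,1\}^{h\times g}$ and the other $\beta\in\{0,1\}^{h\times g}$. A randomised protocol needs $\Omega(hg)$ bits to decide whether*

$$\text{for every } s\in\{1,\dots,h\}\text{ there is an } i\text{ with }\alpha_{si}=\beta_{si}=1.\tag{2}$$

## 3. Solving BMISDNI by relaxations

Let $Q=\{x\in\mathrm{Sol}(B);\ l\le x\le u\}$ be the continuous relaxation. A *relaxation method* knows $J$, $l$, $u$ and $r$, and learns about $B$ only through *calls*. A call specifies a compact convex set $K$ and a continuous convex function $\psi$ on $K$. The answer is the lexicographically least minimiser of $\psi$ over $K\cap Q$, or the statement that $K\cap Q$ is empty. Calls may depend on earlier answers in any way.

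For example, take $K=\{x;\ l\le x\le v\}$ and $\psi(x)=-\sum_jx_j$. This call returns $P(v)$ if $P(v)$ exists and $l\le P(v)$, and "empty" otherwise. The following is therefore a relaxation method. It is Algorithm 3.1 of [5] with a counter added.

**Algorithm 3.1.**

Input: an instance of BMISDNI with $|J|\le k$ and at most $r$ non-integer rows.

Output: its greatest solution, or "no solution".

1. Put $x:=u$ and $m:=\min(k+1,r+2)$.
2. Put $x_j:=\lfloor x_j\rfloor$ for $j\in J$.
3. If no element of $Q$ is at most $x$, stop (no solution). Otherwise put $x:=P(x)$.
4. If $x_j\in\mathbb Z$ for all $j\in J$, return $x$.
5. If step 3 has been executed $m$ times, stop (no solution). Otherwise go to step 2.

The bound $k+1$ is a Bellman–Ford argument of the kind used in [11]. The bound $r+2$ extends [5, Theorem 4.2].

**Theorem 3.1.** *Algorithm 3.1 is correct for all real data and makes at most $\min(k+1,r+2)$ calls.*

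**Proof.** Any returned vector is a solution, so suppose that a solution $\xi$ exists. Put $x^0=u$. Let $y^t$ be $x^t$ rounded down on $J$, and let $x^{t+1}=P(y^t)$. By induction,

$$x^0\ge y^0\ge x^1\ge y^1\ge\dots\ge\xi.$$

Thus the algorithm does not stop in step 3, and a returned vector is the greatest solution. We will use the following consequence:

$$j\in J,\quad x^t_j\notin\mathbb Z,\quad s<t\quad\Longrightarrow\quad x^t_j<y^s_j\le x^s_j.\tag{3}$$

Assume that none of $x^1,\dots,x^m$ is integer on $J$. We show that $m\le k$ and $m\le r+1$, which contradicts the definition of $m$.

Choose $j_m\in J$ with $x^m_{j_m}\notin\mathbb Z$. Given $j_t\in J$ with $x^t_{j_t}\notin\mathbb Z$ and $t\ge2$, choose $i$ with $x^t_{j_t}=y^{t-1}_i+d_{ij_t}$. By (3),

$$y^{t-1}_i+d_{ij_t}<x^{t-1}_{j_t}\le x^{t-1}_i+d_{ij_t}.$$

So $i\in J$ and $x_i^{t-1}\notin\mathbb Z$, and we put $j_{t-1}=i$. Write $z_t=y^t_{j_t}$ and $\gamma_t=z_t-\xi_{j_t}$. Since

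$$z_t=z_{t-1}+\lfloor d_{j_{t-1}j_t}\rfloor\quad\text{and}\quad\xi_{j_t}\le\xi_{j_{t-1}}+\lfloor d_{j_{t-1}j_t}\rfloor,$$

we have

$$\gamma_1\le\gamma_2\le\dots\le\gamma_m.\tag{4}$$

If $j_s=j_t$ with $s<t$, then (3) gives $z_t<z_s$, contrary to (4). Hence $m\le k$.

For $2\le t\le m$, the distance $d_{j_{t-1}j_t}=x^t_{j_t}-z_{t-1}$ is not an integer. Take a shortest path from $j_{t-1}$ to $j_t$, and let $i_t$ be the tail of its first non-integer arc. Then row $i_t$ is non-integer and $d_{j_{t-1}i_t}\in\mathbb Z$. Moreover,

$$x^t_{j_t}\le x^t_{i_t}+d_{i_tj_t}\le z_{t-1}+d_{j_{t-1}i_t}+d_{i_tj_t}=x^t_{j_t},$$

and therefore

$$x^t_{i_t}=z_{t-1}+d_{j_{t-1}i_t}\in\mathbb Z,\qquad x^t_{j_t}=x^t_{i_t}+d_{i_tj_t}.\tag{5}$$

Suppose that $i_s=i_t=i$ with $2\le s<t$. By (3) and (5),

$$x^t_i+d_{ij_t}<x^s_{j_t}\le x^s_i+d_{ij_t},$$

so $x^t_i<x^s_i$. Applying (5) to both $s$ and $t$, we obtain

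$$z_s=x^s_i+\lfloor d_{ij_s}\rfloor>z_{t-1}+d_{j_{t-1}i}+\lfloor d_{ij_s}\rfloor.$$

But $\xi_{j_s}\le\xi_{j_{t-1}}+d_{j_{t-1}i}+\lfloor d_{ij_s}\rfloor$. Thus $\gamma_s>\gamma_{t-1}$, contrary to (4). So $i_2,\dots,i_m$ are distinct, and $m\le r+1$. ■

No relaxation method does better. To prove this we cut off the integer points of a polytope independently of one another, a familiar device in oracle lower bounds (cf. [3]). Here each cut must be a single dual network inequality.

**Theorem 3.2.** *Let $1\le k<n$, $r\ge0$ and $m=\min(k+1,r+2)$. Consider instances with $|J|=k$ in which $B$ has entries in $\{0,-\frac12,-1\}$, at most $r$ of them non-integer. Every deterministic relaxation method that decides their solvability makes at least $m$ calls in the worst case. A randomised method with error at most $1/3$ makes at least $m/2$ calls in the worst case.*

**Proof.** Let $p=m-1$ and $J=\{1,\dots,k\}$. Use the bounds to impose $0\le x_j\le1$ for $j\le p$, to fix $x_n=\frac12$, and to fix all other variables at $0$. Entries of $B$ that are not specified below equal $-1$. Their inequalities follow from the bounds.

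The inequalities $x_t-x_{t+1}\ge0$ $(1\le t<p)$ now define a simplex $\Delta$ with barycentric coordinates

$$\theta_0=1-x_1,\qquad\theta_t=x_t-x_{t+1}\quad(1\le t<p),\qquad\theta_p=x_p.$$

Its mixed-integer points are its $m$ vertices. The conditions $\theta_t\le\frac12$ can be written as

$$x_1-x_n\ge0,\qquad x_{t+1}-x_t\ge-\tfrac12\quad(1\le t<p),\qquad x_n-x_p\ge0.$$

They use $p-1\le r$ non-integer entries. Let $B$ contain all $m$ conditions, and let $B^{(t)}$ contain all except $\theta_t\le\frac12$. The instance with matrix $B$ is unsolvable, while each instance with matrix $B^{(t)}$ is solvable.

The corners $C_t=\{x\in\Delta;\ \theta_t>\frac12\}$ are pairwise disjoint and relatively open in $\Delta$. The relaxation for $B$ is $Q=\Delta\setminus\bigcup_tC_t$, and that for $B^{(t)}$ is $Q\cup C_t$.

Consider a call $(K,\psi)$. If the answer for $B$ is "empty", put $G=K\cap\Delta$. If it is $x^*$, let $G$ consist of the points $x\in K\cap\Delta$ for which $(\psi(x),x)$ is lexicographically smaller than $(\psi(x^*),x^*)$.

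The set $G$ is convex. In the second case, a proper convex combination of two points of $G$ has value at most $\psi(x^*)$. Equality forces both points to have this value, so both precede $x^*$ lexicographically, and so does their combination.

Since $G$ is connected and disjoint from $Q$, it meets at most one corner. If it misses $C_t$, then $B$ and $B^{(t)}$ give the same answer. Hence a run on $B$ with at most $T$ calls is also a run on at least $m-T$ of the matrices $B^{(t)}$. This proves the deterministic bound.

For a randomised method with at most $T\le m$ calls, choose $t$ uniformly. The method declares $B^{(t)}$ unsolvable with probability at least $\frac23(1-T/m)$. This is at most $\frac13$ only if $T\ge m/2$. ■

**Example 3.1.** For $n=3$, $k=2$ and $r=1$ the construction gives

$$B=\begin{pmatrix}-1&0&0\\-0.5&-1&-1\\-1&0&-1\end{pmatrix},\qquad l=(0,0,0.5)^T,\qquad u=(1,1,0.5)^T.$$

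Algorithm 3.1 receives the answers $(1,0.5,0.5)^T$, $(0.5,0,0.5)^T$ and "empty". If $b_{13}$ is changed to $-1$, the first two answers stay the same and the third is the solution $(0,0,0.5)^T$.

## 4. Solving BMISDNI for divided matrices

Let $n\ge16$, and let $k,r,q,f,W$ be positive integers with $k,r\le n$. Denote by $\mathcal C$ the class of instances in $n$ variables such that:

- $|J|\le k$;
- all entries of $B$, $l$ and $u$ are multiples of $1/q$ of absolute value at most $W$;
- $B$ has at most $r$ non-integer rows;
- the entries of $B$ have at most $f$ distinct non-zero fractional parts.

The last condition is void if $f\ge q$. Both parties know $J$, $l$, $u$ and the parameters. Each entry of $B$ is given to one party, according to a division known to both. Put

$$\mu=\min\left(k,\;q,\;r^{f/(f+1)}\right),\qquad\Lambda=\log(nqW).$$

We start with the upper bound. Let $H\subseteq N$, and let $F$ be a set of multiples of $1/q$ in $[0,1)$ with $0\in F$. We say that $(F,H)$ *covers* the instance if $\mathrm{Sol}(B)=\emptyset$, or if for all $i,j\in J$ some shortest path from $i$ to $j$ has one of these properties:

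- it contains a node of $H$;
- the length of each of its initial segments has its fractional part in $F$.

Paths of the second kind are handled by copying variables, as in [6].

**Lemma 4.1.** *For any pair $(F,H)$ known to both parties there is a deterministic protocol of cost $O(n(|F|+|H|)\Lambda^2)$ that solves every instance in $\mathcal C$ covered by $(F,H)$.*

**Proof.** By Lemma 2.1, the parties find $P(u)$ or learn that $\mathrm{Sol}(B)=\emptyset$. For each $p\in H$ they find all distances $d_{pj}$ by projecting the vector with entry $0$ at $p$ and $2nW$ elsewhere. They find all $d_{ip}$ in the same way from $B^T$.

Next they introduce integer variables $X_j(\phi)$ for $j\in N$ and $\phi\in F$, subject to

$$X_j(\phi')\le X_i(\phi)+(\phi-b_{ij}-\phi')\quad\text{whenever }\phi-b_{ij}-\phi'\in\mathbb Z,\tag{6}$$

$$X_j(0)\le X_j(\phi)\quad(j\in J),\tag{7}$$

$$X_j(0)\le X_i(0)+\lfloor d_{ip}+d_{pj}\rfloor\quad(i,j\in J,\ p\in H).\tag{8}$$

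The upper bounds are $X_j(\phi)\le\lceil u_j\rceil$ for all $j$ and $\phi$, and $X_j(0)\le\lfloor P(u)_j\rfloor$ for $j\in J$. Each inequality is known to at least one party, so Lemma 2.1 applies.

Every solution $x$ to BMISDNI gives a solution $X_j(\phi)=\lceil x_j-\phi\rceil$ to this system. If the system is unsolvable, the parties therefore stop. Otherwise let $X$ be its greatest solution. Put $v_j=X_j(0)$ for $j\in J$ and $v_j=u_j$ for $j\notin J$. Every solution $x$ to BMISDNI satisfies $x\le v$, and hence $x\le P(v)\le u$.

We claim that $v_j\le v_i+d_{ij}$ for all $j\in J$ and $i\in N$. For $i\notin J$ this follows from $v_j\le P(u)_j$. For $i\in J$, take a shortest path as in the definition of a cover. If it meets $H$, use (8). Otherwise add the inequalities (6) along it, starting with $\phi=0$, and then use (7).

The claim gives $P(v)_j=v_j\in\mathbb Z$ for $j\in J$. So the instance is solvable if and only if $l\le P(v)$, and $P(v)$ is then its greatest solution. In total, Lemma 2.1 is used $2|H|+2$ times with $n$ variables and once with $n|F|$ variables, always with data polynomially bounded in $nqW$. ■

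**Theorem 4.1.** *For every division of the entries, the instances in $\mathcal C$ can be solved deterministically with $O(n\min(k,q,r)\Lambda^2)$ bits, and by a randomised protocol with $O(n\mu\Lambda^3)$ bits.*

**Proof.** With $2n$ bits the parties determine the set $R$ of non-integer rows. Each of the pairs

$$(\{0\},J),\qquad(\{0\},R),\qquad(\{0,1/q,\dots,(q-1)/q\},\emptyset)$$

covers the instance. This proves the first statement.

It remains to obtain the bound with $r^{f/(f+1)}$. Put $D=\lfloor r^{1/(f+1)}\rfloor$, so that $r/D\le2r^{f/(f+1)}$. If $D=1$ or $R=\emptyset$, the pair $(\{0\},R)$ suffices. Otherwise $f\le\log_2r$, and the parties exchange the non-zero fractional parts $\phi_1,\phi_2,\dots$ of the arc lengths using $O(\Lambda^2)$ bits.

Let $F$ consist of the fractional parts of the sums $\sum_ac_a\phi_a$ with integers $0\le c_a<D$. Then $|F|\le D^f\le r^{f/(f+1)}$. As in [13], we meet the remaining paths by sampling. Let $H$ consist of $\lceil3(r/D)\ln n\rceil$ independent uniform elements of $R$.

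If $\mathrm{Sol}(B)\neq\emptyset$, fix an elementary shortest path for each pair $i,j\in J$. If it has fewer than $D$ non-integer arcs, the lengths of its initial segments have their fractional parts in $F$. Otherwise it contains at least $D$ nodes of $R$, and it misses $H$ with probability at most $n^{-3}$. So $(F,H)$ covers the instance with probability at least $1-1/n$, and Lemma 4.1 applies. ■

We now construct the hard instances. The integer variables again select a vertex of a simplex, but whether this vertex is cut off will depend on a set intersection problem. Encoding an intersection by a path of two arcs is standard (see, e.g., [8]). The point of our construction is that fractional offsets let all the intersection problems share the same continuous variables without interfering.

Let $0<\delta\le1$ and $h=\lceil1/\delta\rceil$, so that

$$(h-1)\delta<1\le h\delta.\tag{9}$$

For each $a\in\{0,\dots,h-1\}$, fix a representation of $a$ as a sum of at most $\ell$ positive integers, called its *parts*. Zero has no parts. Given $\alpha,\beta\in\{0,1\}^{h\times g}$, define the instance $I(\alpha,\beta)$ as follows. All variables lie in $[0,1]$, and all unspecified entries of $B$ equal $-1$.

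**(a)** There are variables $x_0,\dots,x_h$ with $x_{t-1}-x_t\ge0$ for $1\le t\le h$. The bounds fix $x_0=1$ and $x_h=0$. Only $x_1,\dots,x_{h-1}$ are required to be integer.

**(b)** For each $t\in\{1,\dots,h\}$, let $a_1,\dots,a_c$ be the parts of $t-1$. Starting from $\zeta_0=x_t$, introduce new variables $\zeta_1,\dots,\zeta_c$ with

$$\zeta_{j-1}-\zeta_j\ge-a_j\delta\quad(1\le j\le c).$$

Denote the last variable $\zeta_c$ of this chain by $z_t$.

**(c)** For each $t\in\{1,\dots,h\}$, let $a_1,\dots,a_c$ be the parts of $h-t$. Starting from $\eta_0=x_{t-1}$, introduce new variables $\eta_1,\dots,\eta_c$ with

$$\eta_j-\eta_{j-1}\ge-a_j\delta\quad(1\le j\le c).$$

Denote $\eta_c$ by $y_t$.

**(d)** There are variables $w_1,\dots,w_g$ with

$$z_t-w_i\ge\alpha_{ti}-1,\qquad w_i-y_t\ge\beta_{ti}-1\qquad(1\le t\le h,\ 1\le i\le g).$$

The chains use at most $2(h-1)\ell$ new variables and the same number of non-integer entries. No other entry is non-integer. The rows of $w_1,\dots,w_g$ depend only on $\beta$, and all other rows depend only on $\alpha$.

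**Lemma 4.2.** *The instance $I(\alpha,\beta)$ is unsolvable if and only if (2) holds.*

**Proof.** The vectors satisfying (a) are indexed by $s\in\{1,\dots,h\}$, with $x_t=1$ for $t<s$ and $x_t=0$ for $t\ge s$. Fix $s$. The greatest value of $z_t$ allowed by (b) and the least value of $y_t$ allowed by (c) are

$$\bar z_t=\min\bigl(1,\;x_t+(t-1)\delta\bigr),\qquad\underline y_t=\max\bigl(0,\;x_{t-1}-(h-t)\delta\bigr).$$

These values can be attained simultaneously, because the chains share no new variables. They are the most favourable values for (d). Hence a value of $w_i$ exists if and only if

$$\underline y_{t'}\le\bar z_t\quad\text{whenever }\alpha_{ti}=\beta_{t'i}=1.$$

If $t'>s$, then $\underline y_{t'}=0$. If $t<s$, then $\bar z_t=1$. In both cases the inequality holds. In the remaining case $t'\le s\le t$, we have

$$\bar z_t-\underline y_{t'}=(h-1+t-t')\delta-1.$$

By (9), this is negative exactly when $t=t'$, that is, when $t=t'=s$. So the vector indexed by $s$ extends to a solution if and only if no $i$ has $\alpha_{si}=\beta_{si}=1$. ■

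**Example 4.1.** Let $\delta=\frac13$, $h=3$ and $s=2$. Then

$$x=(1,1,0,0)^T,\qquad\underline y=(\tfrac13,\tfrac23,0)^T,\qquad\bar z=(1,\tfrac13,\tfrac23)^T.$$

Of the nine inequalities $\underline y_{t'}\le\bar z_t$, only the one with $t=t'=2$ fails.

We can now prove the main theorem.

**Theorem 4.2.** *There is a division of $B$ into its first rows and its remaining rows for which every randomised protocol deciding solvability on $\mathcal C$ uses*

$$\Omega\left(\frac{n\mu}{\min(f,\log n)}\right)$$

*bits. If $f\ge q$, there is such a division for which $\Omega(n\min(k,q,r))$ bits are needed. The implied constants are absolute, and the bounds hold already for $W=1$.*

**Proof.** Given an integer $h_0$ with $1\le h_0\le q$, put $\delta=\lceil q/h_0\rceil/q$. Then $\delta$ is a multiple of $1/q$, $\delta\le1$, and $1/h_0\le\delta<2/h_0$. Hence $h_0/2<h\le h_0$. We will choose $h_0$ and the parts so that

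$$h-1\le k/8,\qquad2(h-1)\ell\le r/4,\tag{10}$$

and so that at most $f$ different parts occur.

Suppose that this has been done. Then (a)–(c) use at most $2+3n/8\le n/2$ variables. Choose $g\ge n/2$ so that there are $n$ variables in total. All instances $I(\alpha,\beta)$ belong to $\mathcal C$. Give the rows of $w_1,\dots,w_g$, placed last, to the second party, and give the other rows to the first. By Lemma 4.2 and Theorem 2.2, a protocol needs $\Omega(hg)=\Omega(nh_0)$ bits.

If $f\ge q$, take $h_0=\lceil\min(k,q,r)/8\rceil$ and let each positive number be its own only part. Then $\ell=1$, fewer than $q$ parts occur, and (10) holds. This proves the second statement.

For the first statement, put

$$\sigma=\min(f,\lceil\log_2n\rceil),\qquad\mu'=\min\left(k,\;q,\;r^{\sigma/(\sigma+1)}\right).$$

If $\sigma<f$, then $r^{1/(\sigma+1)}\le2$. So in all cases $\mu'\ge\mu/2$. Take

$$D=\lceil r^{1/(\sigma+1)}\rceil,\qquad h_0=\lceil\mu'/(8\sigma)\rceil.$$

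Then $h_0\le q$ and $h-1<\mu'/(8\sigma)<D^\sigma$. Using base $D$, write each $a\le h-1$ as a sum of at most $\ell=\sigma(D-1)$ parts from $\{1,D,\dots,D^{\sigma-1}\}$. (If $D=1$, then $h=1$ and no parts are needed.) At most $\sigma\le f$ different parts occur. Finally, $h-1\le k/8$ and

$$2(h-1)\ell\le2\cdot\frac{r^{\sigma/(\sigma+1)}}{8\sigma}\cdot\sigma\,r^{1/(\sigma+1)}=\frac r4.$$

Thus (10) holds, and $nh_0\ge n\mu/(16\sigma)$. ■

**Corollary 4.1.** *If $q$ and $W$ are polynomially bounded in $n$, then the randomised communication complexity of solvability on $\mathcal C$, for the worst division, is $n\mu$ up to polylogarithmic factors. For $k=r=q=n$ it is*

1. *$\Omega(n^{2-1/(f+1)})$ for every fixed $f$;*
2. *$\Omega(n^2)$ if the number of fractional parts is unrestricted.*

For $f=1$ the hard matrices have only the entries $0$, $-\delta$ and $-1$. A single non-integer value thus raises the cost from $O(n\log^2n)$ to $\Omega(n^{3/2})$.

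Theorem 4.2 also limits reformulations. A *reduction to pure systems* is an algorithm, possibly randomised, that knows $J$, $l$ and $u$ and accesses $B$ only in rounds of the following kind. It chooses new variables, integer upper bounds for them, and a rule. The rule turns the index and contents of each row of $B$ into a set of dual network inequalities in the new variables, with integer right-hand sides. The algorithm is then told the greatest solution to the resulting system, or that there is none.

Its choices may depend on earlier answers. Its *size* is the worst-case total number of variables over all rounds. Algorithm 3.1, scaled by $q$, is such a reduction, and so is the copying of variables in (6) and (7).

**Corollary 4.2.** *Suppose that a reduction to pure systems decides solvability on $\mathcal C$ with error at most $1/3$, and that the data and the number of variables in each round are polynomially bounded in $n$. Then its size is $\Omega(n\mu/\log^3n)$.*

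**Proof.** Each party applies the rule to its own rows. By Lemma 2.1, a round with $\nu$ variables can be simulated with $O(\nu\log^2n)$ bits. Now apply Theorem 4.2. ■

For polynomially bounded $q$ and $W$, this is again tight up to polylogarithmic factors, provided that the indices of the non-integer rows and the fractional parts are supplied. The protocol of Theorem 4.1 is then a reduction of size $O(n\mu\log n)$. Supplying this information does not affect the lower bound, since it is the same for all $I(\alpha,\beta)$.

## 5. A note on two applications

In the multiprocessor model of [5, Section 5], $a_{ij}$ is the time that processor $j$ needs to prepare a component for processor $i$. One seeks starting times with

$$A\otimes x\le\lambda\otimes x,\qquad l\le x\le u.$$

This is (1) with $b_{ij}=a_{ij}-\lambda$, together with the bounds. Suppose that the processors are located at two sites, each of which knows the rows of its own processors. Let all data be polynomially bounded multiples of $1/n$.

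If all starting times are continuous, or all are integer, the sites can find a schedule with $O(n\log^2n)$ bits by Lemma 2.1. If only some must be integer, then $\Omega(n^2)$ bits may be needed just to decide whether a schedule exists. This holds with $\lambda=2$ and all durations in $[1,2]$, because the entries of our hard matrices lie in $[-1,0]$.

Finally, many max-algebraic algorithms keep a few vectors in memory and sweep repeatedly through the matrix. Consider any algorithm, randomised or not, that decides BMISDNI by reading $B$ row by row in $p$ passes with $S$ bits of memory. The two parties can simulate it by exchanging its memory at most $2p$ times. Corollary 4.1 therefore gives

$$pS=\Omega(n^2),$$

already for data that are multiples of $1/n$ in $[-1,1]$. An algorithm of this kind that stores $O(n)$ numbers of $O(\log n)$ bits must make $\Omega(n/\log n)$ passes, and so reads $\Omega(n^3/\log n)$ entries.
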